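# Subexponential Equivalence of Complex Cross Norms for Tensors of Low CP Rank and Bounded Multilinear Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex tensor completion replaces rank by a norm generated by rank-one atoms. The standard bounds on these norms grow exponentially with the number of modes $K$, with a base that grows with the rank. We remove this growth for complex atoms when the multilinear rank is bounded. Give each mode an arbitrary complex norm, and let a tensor have multilinear rank at most $d$ and rank at most $r$ in every unfolding, as it does when its CP rank is at most $r$. We prove that, for every $0<\delta\le1$, its projective norm is at most $e^{\delta K}r^{c}$ times its injective norm, where $c=O((d/\delta)^{23})$. The exponent does not depend on the order, the mode sizes or the norms. Thus all complex cross norms agree up to $e^{o(K)}$ when $d$ is fixed and $r=e^{o(K)}$. In this regime, the worst-case real M-norm of a bounded tensor grows at exactly the rate $\pi/2$ per mode. We also obtain an excess risk bound for convex coupled completion of bounded tensors under any sampling distribution. The results are informative when $K$ is large compared with $d^{O(1)}\ln r$. We do not give a polynomial-time algorithm.

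## 1 Introduction

Tensor completion predicts the missing entries of one tensor, or of several tensors that share modes, by exploiting low rank. Convex methods constrain a norm in place of the rank. Their sample complexity depends on how large this norm can be on a low-rank tensor.

Bounds in terms of the multilinear rank $d$ contain a factor $d^{\Theta(K)}$ for a $K$-mode tensor. Wimalawarne and Mamitsuka (2018) proposed coupled nuclear norms in order to obtain bounds in terms of the CP rank $r$ instead. They estimate the nuclear norm by $r$ times the largest weight of a decomposition, and they assume that this weight is bounded. The assumption does not follow from low rank, because the terms of a CP decomposition can be arbitrarily large and cancel (de Silva and Lim, 2008). This leaves a basic question: *does low CP rank by itself prevent the exponential growth of rank-one atomic norms?*

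We answer this question for tensors of bounded multilinear rank, and for every choice of norms on the modes.

- With complex atoms the answer is yes. For fixed $d$ and $\delta>0$, the ratio between the largest and smallest cross norms is at most $e^{\delta K}$ times a fixed power of $r$ (Theorem 1). The inequality involves no approximation of the tensor and no assumption on weights or incoherence.
- With real sign atoms, exponential growth remains. For fixed $d\ge2$ and subexponential rank, its base is exactly $\pi/2$ (Theorem 2).
- A convex coupled completion model with complex atoms competes with all bounded tensors of these ranks, under an arbitrary sampling distribution (Theorem 3).

**Notation.** For a set $A$ of modes, the unfolding of $\mathcal T$ at $A$ is the matrix with rows indexed by the modes in $A$ and columns indexed by the others. The *unfolding rank* is the largest rank of these matrices over all $A$. It is at most the border CP rank, and hence at most the CP rank. The *multilinear rank is at most $d$* if every single-mode unfolding has rank at most $d$. We take $d\ge2$ throughout. We write $\|\mathcal T\|_\infty$ for the largest modulus of an entry.

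## 2 Related Work

Yuan and Zhang (2016) analyzed completion with the tensor nuclear norm. Convex coupled completion was studied with norms of unfoldings by Wimalawarne et al. (2018), and with shared rank-one factors by Wimalawarne and Mamitsuka (2018).

The closest result to ours is due to Ghadermarzy et al. (2019). They introduced the M-norm, whose atoms are rank-one sign tensors, and obtained a sample complexity linear in the mode size. For CP rank $r$ they proved
$$\|\mathcal T\|_{\rm M}\le (r\sqrt r)^{K-1}\|\mathcal T\|_\infty ,$$
and they noted that their dependence on $r$ need not be optimal.

Without a rank condition, projective and injective norms can differ exponentially in $K$. Aubrun and Müller-Hermes (2024) study this growth rate, which equals $d$ for Euclidean spaces of dimension $d$. Better bounds are known for special tensors. Eisenmann and Uschmajew (2023) bound the ratio of the Frobenius and spectral norms independently of $K$ for real tensors of rank two. Pérez-García et al. (2008) and Briët et al. (2013) bound the Bell violations of GHZ-type states by $2^{O(K)}$, independently of the local dimension. These are M-norm bounds for particular correlation tensors. Our lower bound with base $\pi/2$ is the example of Żukowski (1993).

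The proof borrows several ideas:

- the two-copy identity behind the product test (Harrow and Montanaro, 2013);
- measuring a random set of systems to decorrelate the others (Brandão and Harrow, 2013);
- paying only a polynomial factor for many symmetric copies, as in de Finetti reductions (Christandl et al., 2009).

A related many-copy phenomenon for polarization constants of complex normed spaces appears in Dimant et al. (2022). We combine these ideas with the Cauchy–Fantappiè–Leray formula, which lets us work in arbitrary norms.

## 3 Cross Norms and Coupled M-Norms

Let $X_1,\dots,X_K$ be finite-dimensional complex normed spaces. For $\mathcal T\in X_1\otimes\cdots\otimes X_K$, the projective and injective norms are
$$\|\mathcal T\|_\wedge=\min\Big\{\sum_j|\gamma_j| : \mathcal T=\sum_j\gamma_j\,x_{1j}\otimes\cdots\otimes x_{Kj},\ \|x_{kj}\|\le1\Big\},$$
$$\|\mathcal T\|_\vee=\max\big\{|(g_1\otimes\cdots\otimes g_K)(\mathcal T)| : g_k\in X_k^*,\ \|g_k\|\le1\big\}.$$
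By a cross norm we mean any norm between these two. Three choices of the $X_k$ are of particular interest.

| Norm on each mode | Projective norm | Injective norm |
|---|---|---|
| $\ell_2$ | complex nuclear norm | complex spectral norm |
| $\ell_\infty$ | complex M-norm | largest modulus of an entry |
| $\ell_1$ | entrywise $\ell_1$ norm | largest correlation with a product of phases |

We denote the complex M-norm by $\|\cdot\|_{{\rm M},\mathbb C}$. The real M-norm $\|\cdot\|_{\rm M}$ is defined in the same way, with real weights and factors in $\{-1,1\}^{n_k}$. Allowing factors in $[-1,1]^{n_k}$ gives the same norm.

### 3.1 Coupled Completion Model

Consider a real $K$-mode tensor and a real $K'$-mode tensor coupled on mode $a$, with $K'\le K$ and all mode sizes at most $n$. A *coupled atom* is a pair
$$\big(\operatorname{Re}\,\alpha\, u_1\otimes\cdots\otimes u_K,\ \operatorname{Re}\,\alpha' v_1\otimes\cdots\otimes v_{K'}\big),\qquad u_a=v_a,$$
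where $\alpha$, $\alpha'$ and all entries of the factors lie in the complex unit disc. Let $\mathsf W_\lambda$ be $\lambda$ times the convex hull of these atoms. This is an entrywise counterpart of the coupled nuclear norm ball.

We observe $N$ independent copies $(i_s,y_s)$ of a pair $(i,y)$, where $i$ is a position in one of the two tensors and $y$ is a label. Their joint distribution is arbitrary. For a loss $l$, the completion model is
$$(\widehat{\mathcal W},\widehat{\mathcal V})\in\arg\min_{(\mathcal W,\mathcal V)\in\mathsf W_\lambda}\ \frac1N\sum_{s=1}^N l\big(y_s,(\mathcal W,\mathcal V)_{i_s}\big).\tag{1}$$
It is a convex problem when $l(y,\cdot)$ is convex. The risk is $R(\mathcal W,\mathcal V)=\mathbb E\,l(y,(\mathcal W,\mathcal V)_i)$.

## 4 Theoretical Analysis

In this section we state the results. All proofs are in the Appendix.

**Theorem 1.** *Let $X_1,\dots,X_K$ be finite-dimensional complex normed spaces. Let $\mathcal T\neq0$ have multilinear rank at most $d$ and unfolding rank at most $r$. For every even integer $m\ge2$ and every integer $q\ge1$,*
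$$\ln\frac{\|\mathcal T\|_\wedge}{\|\mathcal T\|_\vee}\le K\Big(\frac{d\ln(m+1)}{m}+\frac{\ln d}{q}\Big)+2^{17}d^{10}m^{12}q\ln r.\tag{2}$$
*In particular, for $0<\delta\le1$ there is $c(d,\delta)=O((d/\delta)^{23})$ such that*
$$\|\mathcal T\|_\wedge\le e^{\delta K}\,r^{c(d,\delta)}\,\|\mathcal T\|_\vee.\tag{3}$$

For fixed $d$, the ratio is $e^{o(K)}$ whenever $\ln r=o(K)$. If $r$ is polynomial in $K$, taking $m$ and $q$ of order $K^{1/14}$ gives the ratio $\exp(O(K^{13/14}\ln K))$. We have not optimized these powers.

The next theorem treats sign atoms. It also shows that the exponent in (3) must depend on $d$.

**Theorem 2.** *(a) A real tensor of multilinear rank at most $d$ and unfolding rank at most $r$ satisfies, for $0<\delta\le1$,*
$$\|\mathcal T\|_{\rm M}\le(\pi/2)^Ke^{\delta K}r^{c(d,\delta)}\|\mathcal T\|_\infty .$$

*(b) Fix $d\ge2$, and let $r_K\ge2$ satisfy $\ln r_K=o(K)$. Let $M_K$ be the supremum of $\|\mathcal T\|_{\rm M}/\|\mathcal T\|_\infty$ over nonzero real $K$-mode tensors of any mode sizes, with multilinear rank at most $d$ and unfolding rank at most $r_K$. Then*
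$$\lim_{K\to\infty}M_K^{1/K}=\pi/2 .$$
*If $r_K\ge K+1$, the same holds with real CP rank in place of unfolding rank.*

*(c) Any exponent for which (3) holds for all tensors in Theorem 1 is at least $(\frac12\ln d-1-\delta)/\ln2$.*

The following table compares upper bounds on the M-norm of a tensor with entries in $[-1,1]$, CP rank $r$ and multilinear rank at most $d$.

| Source | Atoms | Bound |
|---|---|---|
| Ghadermarzy et al. (2019) | real | $r^{3(K-1)/2}$ |
| Elementary (Appendix A) | real or complex | $\min\{d^{K-1},(2K+1)^{r-1}\}$ |
| Theorem 2 | real | $(\pi/2)^Ke^{\delta K}r^{c(d,\delta)}$ |
| Theorem 1 | complex | $e^{\delta K}r^{c(d,\delta)}$ |

Once $r\ge K$, neither of the first two rows is subexponential. We now apply Theorem 1 to the model (1).

**Theorem 3.** *Suppose that $l(y,\cdot)$ is $\Lambda$-Lipschitz and $\mathbb E|l(y,0)|<\infty$. Let $\mathsf L$ be the set of pairs of tensors with entries in $[-b,b]$, multilinear ranks at most $d$ and unfolding ranks at most $r$. For $0<\delta\le1$ and $\lambda=2b\,e^{\delta K}r^{c(d,\delta)}$,*
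$$\mathbb E\,R(\widehat{\mathcal W},\widehat{\mathcal V})-\inf_{\mathsf L}R\ \le\ 32\,\Lambda b\,e^{\delta K}r^{c(d,\delta)}\sqrt{\frac{Kn\ln(5K)}{N}} .$$

For fixed $d$, $\Lambda$, $b$ and accuracy, and for subexponential CP rank, $n\,e^{o(K)}$ samples therefore suffice. The bound holds whether or not the two tensors share factors, so it does not measure a gain from coupling.

Theorem 1 also has two direct consequences outside completion.

**Mixture models.** Let $P$ and $Q$ be mixtures of $r$ product distributions on $\{1,\dots,d\}^K$. Their difference has CP rank at most $2r$, so the $\ell_1$ case gives
$$\|P-Q\|_1\le e^{\delta K}(2r)^{c(d,\delta)}\max_{|u_k|\le1}\Big|\mathbb E_P\prod_ku_k(i_k)-\mathbb E_Q\prod_ku_k(i_k)\Big| .$$

**Bell inequalities.** Consider a pure state of $K$ systems of dimension $D$, with Schmidt rank at most $s$ across every bipartition. Its correlation tensor, for any local observables of norm at most one, has entries in $[-1,1]$, multilinear rank at most $D^2$ and unfolding rank at most $s^2$. By Theorem 2(a), the state violates any full-correlation Bell inequality by a factor of at most $(\pi/2)^Ke^{\delta K}s^{2c(D^2,\delta)}$. For fixed $D$ and $s=e^{o(K)}$, no such state exceeds the rate $\pi/2$ that Żukowski (1993) obtained for the GHZ state.

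## 5 Conclusion and Future Work

For bounded multilinear rank, subexponential CP rank makes all complex cross norms agree up to a subexponential factor. For the M-norm in this regime, the remaining exponential growth comes from restricting the atoms to be real.

Our theorem gives no improvement when $d$ is comparable to $K$ or larger. We do not know whether the exponent $c(d,\delta)$ can be made logarithmic in $d$, which would match Theorem 2(c). Solving (1) efficiently is a separate question that we have not addressed.

# Appendix

## A Dual Norms and Hermitian Forms

In this section we collect the tools that connect general norms with inner products.

Write $X_A=\bigotimes_{k\in A}X_k$, with $X_\emptyset=\mathbb C$. Let $S_A(\mathcal T)\subseteq X_A$ be the column space of the unfolding at $A$. For a linear functional $\xi$ on $X_A$, let $\mathcal T[\xi]$ be the tensor on the remaining modes obtained by applying $\xi$. This contraction does not increase the unfolding rank. A *unit product functional* is a product $\bigotimes_k g_k$ with all $\|g_k\|\le1$.

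Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Suppose that $\mathcal T$ has unfolding rank at most $r$. Apply the lemma to $S_B(\mathcal T)$ with the norm $\|\cdot\|_\wedge$, and extend the functionals by the Hahn–Banach theorem. This gives $\mathcal T=\sum_j u_j\otimes\mathcal T[\xi_j]$ with at most $r$ terms and $\|u_j\|_\wedge=1$. Hence for every set $B$ of modes there is a functional $\xi_B$ on $X_B$ with
$$|\xi_B(\cdot)|\le\|\cdot\|_\wedge,\qquad\|\mathcal T\|_\wedge\le r\,\|\mathcal T[\xi_B]\|_\wedge.\tag{4}$$

The elementary bounds in Section 4 follow quickly. Applying (4) to single modes gives the ratio $d^{K-1}$. For the other bound, let $Q_k$ be a norm-one projection onto the $k$th factor of one CP term. Then
$$\mathcal T=Q_1\cdots Q_K\mathcal T+\sum_kQ_1\cdots Q_{k-1}(I-Q_k)\mathcal T.$$
The first term has rank at most one. Each other term has CP rank at most $r-1$ and injective norm at most $2\|\mathcal T\|_\vee$. Induction gives the ratio $(2K+1)^{r-1}$.

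A *form* $\tau$ is a positive semidefinite Hermitian form, with seminorm $|\cdot|_\tau$. Inequalities between forms are preserved by tensor products. We use the same symbol for a form and for its tensor powers on several copies of a space. Permuting the copies of one mode preserves these forms.

A form on a normed space is *admissible* if $|y|_\tau^2=\mathbb E|g(y)|^2$ for a random $g$ in the dual unit ball. If each $\tau_k$ is admissible and $\tau=\bigotimes_k\tau_k$, then $|\mathcal T|_\tau\le\|\mathcal T\|_\vee$.

**Lemma 1** (Kiefer and Wolfowitz, 1960). *Let $S$ have dimension at most $r$, and let $\mathcal D$ be a compact set spanning $S^*$. There is a random $g\in\mathcal D$ such that $|g'(y)|^2\le r\,\mathbb E|g(y)|^2$ for all $g'\in\mathcal D$ and $y\in S$.*

*Proof.* Choose $\sigma$ of maximal determinant in the convex hull of the forms $|g(\cdot)|^2$, $g\in\mathcal D$. The derivative of $\ln\det$ from $\sigma$ towards $|g'(\cdot)|^2$ is the squared $\sigma$-dual norm of $g'$ minus $\dim S$. It is nonpositive, which is the claim. ∎

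The next lemma replaces the uniform measure on a Euclidean sphere. It is where complex scalars are essential.

**Lemma 2.** *Let $X$ be a complex normed space of dimension $D$. There is a random pair $(x,g)\in X\times X^*$, with $\|x\|\le1$ and $\|g\|\le1$, such that for every $j\ge1$ the symmetrization operator on $X^{\otimes j}$ is*
$$y\longmapsto\binom{j+D-1}{j}\,\mathbb E\big[g^{\otimes j}(y)\,x^{\otimes j}\big].\tag{5}$$

*Proof.* We use the Cauchy–Fantappiè–Leray formula (Range, 1986, Chapter IV; Lanzani and Stein, 2014). Let $\Omega=\{\rho<0\}\subset\mathbb C^D$ be bounded, smooth and strongly convex. Then $\mu=(2\pi i)^{-D}\partial\rho\wedge(\bar\partial\partial\rho)^{D-1}$ is a positive measure on $\partial\Omega$, and every polynomial $f$ satisfies
$$f(y)=\int_{\partial\Omega}\frac{f(x)\,d\mu(x)}{g_x(x-y)^D}\quad(y\in\Omega),\qquad g_x(v)=\sum_a\frac{\partial\rho}{\partial x_a}(x)\,v_a .$$

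First suppose that $\rho(x)=\|x\|^2-1$ is smooth and strongly convex away from zero. Homogeneity gives $g_x(x)=1$ on the unit sphere. Convexity gives $\operatorname{Re}g_x\le1$ on the unit ball, and invariance of the ball under phases gives $\|g_x\|\le1$.

Taking $f=1$ and $y=0$ shows that $\mu$ is a probability measure. Now let $f$ be homogeneous of degree $j$. Expanding $(1-g_x(y))^{-D}$ and comparing terms of degree $j$ gives
$$f(y)=\binom{j+D-1}{j}\int f(x)\,g_x(y)^j\,d\mu(x).$$
Thus the operator (5) fixes every $y^{\otimes j}$, and hence every symmetric tensor. Its value is unchanged when its argument is symmetrized, so it is the symmetrization operator.

A general squared norm is a locally uniform limit of functions $(\sum_a|g_a(x)|^{2p})^{1/p}+\eta\|x\|_2^2$, with finitely many $g_a$ spanning $X^*$, an integer $p$ and $\eta>0$. These have the required smoothness and convexity. A weak limit of the corresponding laws of $(x,g_x)$ proves the lemma. ∎

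## B Proofs of Theoretical Analysis

In this section we prove Theorems 1–3.

### B.1 Equivalence of Cross Norms

We may replace each $X_k$ by $S_{\{k\}}(\mathcal T)$. This leaves the injective norm unchanged and can only increase the projective norm. We therefore assume $\dim X_k\le d$. Fix an even $m\ge2$ and put
$$z=(4d\,m^{3/2})^8,\qquad Z=zd^2=2^{16}d^{10}m^{12},\qquad\kappa=\frac{d\ln(m+1)}{m}.$$

On two copies of mode $k$, let $P_k^+$ and $P_k^-$ be the symmetric and antisymmetric projections. Write $P_A^\pm=\prod_{k\in A}P_k^\pm$. For $\phi\in X_B$, define
$$\Gamma(\phi)=\max_\tau\sum_{F\subseteq B}z^{|F|}\,\big|P_F^-P_{B\setminus F}^+(\phi\otimes\phi)\big|_\tau^2,\tag{6}$$
where $\tau$ ranges over products of admissible forms. For a rank-one tensor, only $F=\emptyset$ contributes.

The proof has three steps. We first bound the projective norm by $\Gamma$. We then show that, after contracting some random modes with Gaussian functionals, $\Gamma$ is small on a smaller random block. Finally, we remove such blocks one at a time.

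#### B.1.1 Bounding by Symmetrization

On $X^{\otimes m}$, let $P_{ab}^-$ be the antisymmetric projection on copies $a$ and $b$, and put
$$C=\frac1{m-1}\sum_{a<b}P_{ab}^-.$$

**Lemma 3.** *Let $\dim X\le d$. There is a positive measure $\nu$ of total mass at most $(m+1)^d$ on pairs $(u,h)$ such that*
$$y=\int h(y)\,u\ d\nu\qquad\text{for all }y\in X^{\otimes m}.$$
*Each $u$ is a product of $m$ vectors from the unit ball of $X$. Each functional $h$ satisfies $|h(y)|\le|z^{C/2}y|_\tau$ for all $y$, for some admissible form $\tau$ depending on $h$.*

*Proof.* We use standard facts about the symmetric group $\mathfrak S_m$ (Fulton and Harris, 1991, Chapter 4). For a partition $\theta$ of $m$, let $\Pi_\theta$ be the isotypic projection on $X^{\otimes m}$, and put $\ell=m-\theta_1$.

The sum of all transpositions acts on this component as the scalar
$$\sum_i\binom{\theta_i}{2}-\sum_j\binom{\theta'_j}{2}\le \frac{m(\theta_1-1)}2,$$
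where $\theta'$ is the conjugate partition. Therefore $C$ acts there as a scalar that is at least
$$\frac{m(m-1)-m(\theta_1-1)}{4(m-1)}\ge\frac\ell4.\tag{7}$$

Let $A_\ell$ be the average, over all sets of $m-\ell$ copies, of the symmetrization of those copies. It is central in the group algebra, so it acts on the irreducible representation $\theta$ as a scalar $a_\theta$. Taking traces shows that $a_\theta$ is the dimension of the space of $\mathfrak S_{m-\ell}$-fixed vectors divided by $\dim\theta$.

When $\theta_1=m-\ell$, the branching rule supplies a nonzero fixed vector. By Frobenius reciprocity, $\theta$ then occurs in the permutation representation on $\mathfrak S_m/\mathfrak S_{m-\ell}$, which has dimension at most $m^\ell$. Hence $a_\theta\ge m^{-\ell}$.

Put $D_\ell=\sum_{\theta_1=m-\ell}a_\theta^{-1}\Pi_\theta$. The isotypic components are orthogonal for the $m$th tensor power of every form $\tau$ on $X$. Together with (7), this gives
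$$I=\sum_{\ell=0}^{m-1}A_\ell D_\ell,\qquad|D_\ell y|_\tau\le m^\ell z^{-\ell/8}\,|z^{C/2}y|_\tau.\tag{8}$$

Apply Lemma 2 with $j=m-\ell$ to the symmetrized copies, and independently with $j=1$ to each other copy. We obtain
$$A_\ell\, y=b_\ell\,\mathbb E[f(y)\,u],\qquad 0<b_\ell\le(m+1)^{d-1}d^\ell.$$
Here $u$ is a product of vectors from the unit ball, and $f=g_1\otimes\cdots\otimes g_m$ is a unit product functional in which $m-\ell$ factors are equal.

Consider the admissible form $|v|_\tau^2=\frac1m\sum_a|g_a(v)|^2$. The squared modulus of the repeated factor is at most $m/(m-\ell)$ times this form. That of each other factor is at most $m$ times it. Thus
$$|f(y)|^2\le\Big(\frac m{m-\ell}\Big)^{m-\ell}m^\ell\,|y|_\tau^2\le(em)^\ell\,|y|_\tau^2 .$$

By (8), the functional $h=(\sqrt e\,m^{3/2}z^{-1/8})^{-\ell}\,f\circ D_\ell$ has the required bound. The resulting representation of the identity has total mass at most
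$$(m+1)^{d-1}\sum_{\ell\ge0}\big(\sqrt e\,d\,m^{3/2}z^{-1/8}\big)^\ell=(m+1)^{d-1}\sum_{\ell\ge0}(\sqrt e/4)^\ell\le(m+1)^d.\qquad∎$$

We now apply Lemma 3 to every mode. No bound on the unfolding rank is needed for this step.

**Lemma 4.** *Every $\phi\in X_B$ satisfies $\|\phi\|_\wedge^4\le e^{4\kappa|B|}\,\Gamma(\phi)$.*

*Proof.* Put $\Psi=\phi^{\otimes m}$ and $C_B=\sum_{k\in B}C_k$, where $C_k$ is the operator $C$ on the copies of mode $k$. Choose a functional $Y$ with $|Y(\cdot)|\le\|\cdot\|_\wedge$ and $Y(\phi)=\|\phi\|_\wedge$.

The functional $Y^{\otimes m}$ has modulus at most one on products of vectors from the unit balls. Expand $\Psi$ using the tensor product of the representations in Lemma 3, and apply $Y^{\otimes m}$. Since inequalities between forms tensorize,
$$\|\phi\|_\wedge^m\le(m+1)^{d|B|}\max_\tau|z^{C_B/2}\Psi|_\tau.\tag{9}$$

To reduce the right side to two copies, choose a uniformly random perfect matching $M$ of the $m$ copies. Use the same matching on all modes, and put
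$$N_M=\sum_{k\in B}\sum_{\{a,b\}\in M}P_{k,ab}^-.$$
Each pair belongs to $M$ with probability $1/(m-1)$, so $\mathbb EN_M=C_B$. Each $C_k$ is central, so $C_B$ commutes with every $N_M$.

Write $\Psi=\sum_t\Psi_t$, where $C_B\Psi_t=t\Psi_t$. The eigenspaces are $\tau$-orthogonal and invariant under every $N_M$. If $|\Psi_t|_\tau>0$, the normalized spectral distribution of $N_M$ at $\Psi_t$, averaged over $M$, has mean $t$. The scalar Jensen inequality therefore gives
$$\mathbb E|z^{N_M/2}\Psi|_\tau^2=\sum_t\mathbb E|z^{N_M/2}\Psi_t|_\tau^2\ \ge\ \sum_tz^t|\Psi_t|_\tau^2=|z^{C_B/2}\Psi|_\tau^2 .$$

For each $M$, the quantity $|z^{N_M/2}\Psi|_\tau^2$ factors over the $m/2$ matched pairs. Every factor equals the sum in (6). Hence the maximum in (9) is at most $\Gamma(\phi)^{m/4}$. Raising (9) to the power $4/m$ proves the lemma. ∎

#### B.1.2 Control of a Random Block

By Lemma 1, fix admissible forms $\omega_k$ such that
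$$|x|_{\omega_k}^2\le\|x\|^2\le d\,|x|_{\omega_k}^2\qquad(x\in X_k).\tag{10}$$
Write $\omega_H=\bigotimes_{k\in H}\omega_k$. For a tensor $\mathcal T$ on a set $V$ of modes, define
$$a_{\mathcal T}(H)=\max_g|\mathcal T[g]|_{\omega_H},\qquad\Phi_p(\mathcal T)=\sum_{H\subseteq V}p^{|H|}(1-p)^{|V\setminus H|}\,a_{\mathcal T}(H)^4,$$
where $g$ ranges over unit product functionals on $V\setminus H$. Then
$$\Phi_p(\mathcal T)\le\|\mathcal T\|_\vee^4,\qquad\Phi_1(\mathcal T)=|\mathcal T|_{\omega_V}^4.\tag{11}$$

**Lemma 5.** *Let $\mathcal T\in X_V$ have unfolding rank at most $r$. Let $\beta>0$ and $p=Z\beta$, with $\beta+p\le1$. For each $B\subseteq V$, let $\xi_B$ be any functional on $X_B$ with $|\xi_B(\cdot)|\le\|\cdot\|_\wedge$. If $B$ contains each mode independently with probability $\beta$, then*
$$\mathbb E_B\Big[e^{-4\kappa|B|}\,\Phi_{p/(1-\beta)}\big(\mathcal T[\xi_B]\big)\Big]\le r^3\,\Phi_p(\mathcal T).$$

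*Proof.* Assign each mode independently to $B$ with probability $\beta$, to $H$ with probability $p$, and otherwise to a set $O$. The left side equals
$$\mathbb E_{B,H}\Big[e^{-4\kappa|B|}\,a_{\mathcal T[\xi_B]}(H)^4\Big].\tag{12}$$
We bound it in three steps.

*Gaussian contraction.* Fix $B$ and $H$. Let $g$ be a unit product functional on $O$ attaining $a_{\mathcal T[\xi_B]}(H)$, and put $y=\mathcal T[\xi_B\otimes g]\in X_H$.

Let $h=\bigotimes_{k\in H}h_k$, where the $h_k$ have independent standard complex Gaussian coordinates in $\omega_k$-orthonormal bases. The Gaussian fourth moment formula gives
$$2^{-|H|}\,\mathbb E_h|(h\otimes h)(v)|^2=|P_H^+v|_{\omega_H}^2\qquad(v\in X_H\otimes X_H).\tag{13}$$
The same identity holds when $v$ has further modes equipped with any fixed form.

Let $G_A$ be the Gram matrix of the unfolding of $y$ at $A\subseteq H$, in these bases. It has rank at most $r$ and trace $|y|_{\omega_H}^2$. Expanding $P_H^+$ as an average of swaps, as in Harrow and Montanaro (2013), gives
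$$|P_H^+(y\otimes y)|_{\omega_H}^2=2^{-|H|}\sum_{A\subseteq H}\operatorname{tr}G_A^2\ \ge\ \frac{|y|_{\omega_H}^4}{r}.$$

Put $\phi_h=\mathcal T[h\otimes g]\in X_B$, so that $h(y)=\xi_B(\phi_h)$. By (13) and Lemma 4,
$$a_{\mathcal T[\xi_B]}(H)^4\le r\,2^{-|H|}\,\mathbb E_h\|\phi_h\|_\wedge^4\le r\,e^{4\kappa|B|}\,2^{-|H|}\,\mathbb E_h\Gamma(\phi_h).\tag{14}$$

*Replacing the maximizing forms.* The functional $g$ depends on $B$ and $H$, and the forms attaining $\Gamma(\phi_h)$ also depend on $h$. We dominate them by forms chosen in advance.

For every $U\subseteq V$, apply Lemma 1 to $S_U(\mathcal T)$ and the unit product functionals. This gives a form $\sigma_U$ that depends only on $\mathcal T$ and $U$. It is an average of squared moduli of unit product functionals, and
$$\|v\|_\vee^2\le r\,|v|_{\sigma_U}^2\qquad(v\in S_U(\mathcal T)).\tag{15}$$

For $F\subseteq J\subseteq V$, put
$$w(F,J)=\big|P_F^-P_{J\setminus F}^+(\mathcal T\otimes\mathcal T)\big|_{\omega_J\otimes\sigma_{V\setminus J}}^2 .$$
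For fixed $J$ these projections are mutually orthogonal and sum to the identity. Therefore
$$\sum_{F\subseteq J}w(F,J)=|\mathcal T|_{\omega_J\otimes\sigma_{V\setminus J}}^4\le a_{\mathcal T}(J)^4.\tag{16}$$

Consider the term indexed by $F$ in $\Gamma(\phi_h)$, for any product $\tau$ of admissible forms. Put $U=(B\setminus F)\cup O=V\setminus(H\cup F)$. We use three facts.

- Dropping the orthogonal projection $P_{B\setminus F}^+$ can only increase the term.
- For $k\in F$, we have $\tau_k\le d\,\omega_k$ by (10).
- On $S_U(\mathcal T)$, the form $\tau_{B\setminus F}\otimes|g(\cdot)|^2$ is at most $\|\cdot\|_\vee^2$, and hence at most $r\sigma_U$ by (15).

We have $\mathcal T[h]\in X_F\otimes S_U(\mathcal T)$, and $P_F^-$ does not act on $U$. Applying the last two facts to both copies gives
$$\big|P_F^-P_{B\setminus F}^+(\phi_h\otimes\phi_h)\big|_\tau^2\le r^2d^{2|F|}\,\big|P_F^-(\mathcal T[h]\otimes\mathcal T[h])\big|_{\omega_F\otimes\sigma_U}^2 .$$
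The right side involves neither $\tau$ nor $g$. We multiply by $z^{|F|}$, sum over $F$ and use (13):
$$2^{-|H|}\,\mathbb E_h\Gamma(\phi_h)\le r^2\sum_{F\subseteq B}Z^{|F|}\,w(F,H\cup F).\tag{17}$$

*Averaging over the sets.* Fix $F\subseteq J\subseteq V$. The probability that $F\subseteq B$ and $H=J\setminus F$ is $\beta^{|F|}p^{|J\setminus F|}(1-p)^{|V\setminus J|}$. Since $Z\beta=p$,
$$\mathbb E_{B,H}\sum_{F\subseteq B}Z^{|F|}w(F,H\cup F)=\sum_{J\subseteq V}p^{|J|}(1-p)^{|V\setminus J|}\sum_{F\subseteq J}w(F,J)\le\Phi_p(\mathcal T),$$
where the last step is (16). Combining this with (12), (14) and (17) proves the lemma. ∎

#### B.1.3 Final Bounds

*Proof of Theorem 1.* Put $p_j=Z/(Z+j)$ for integers $j\ge0$. We show by induction on $j$ that every nonzero tensor $\mathcal T$ of unfolding rank at most $r$, on any subset $V$ of the modes, satisfies
$$\ln\|\mathcal T\|_\wedge\le\tfrac14\ln\Phi_{p_j}(\mathcal T)+(\kappa+p_j\ln d)\,|V|+\tfrac74\,j\ln r.\tag{18}$$

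For $j=0$ we have $p_0=1$. Expand $\mathcal T$ in a product of $\omega_k$-orthonormal bases. The coefficients have $\ell_1$ norm at most $d^{|V|/2}|\mathcal T|_{\omega_V}$. By (10), each basis tensor has projective norm at most $d^{|V|/2}$. Now (11) gives (18).

For $j\ge1$, take $\beta=1/(Z+j)$. Then
$$p_j=Z\beta,\qquad\beta+p_j\le1,\qquad p_j/(1-\beta)=p_{j-1}.$$
For each $B$, choose $\xi_B$ as in (4). The tensor $\mathcal T[\xi_B]$ is nonzero and has unfolding rank at most $r$. By (4) and the induction hypothesis,
$$\begin{aligned}\ln\|\mathcal T\|_\wedge\le{}&\ln r+\tfrac14\ln\Big(e^{-4\kappa|B|}\,\Phi_{p_{j-1}}(\mathcal T[\xi_B])\Big)\\&+\kappa|V|+p_{j-1}|V\setminus B|\ln d+\tfrac74(j-1)\ln r.\end{aligned}$$

Average this inequality over the random set $B$ of Lemma 5. By Jensen's inequality and that lemma, the second term has mean at most $\frac14\ln\Phi_{p_j}(\mathcal T)+\frac34\ln r$. Also $p_{j-1}\,\mathbb E|V\setminus B|=p_j|V|$. This proves (18).

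Now let $V$ be the set of all $K$ modes and take $j=qZ$. Then $p_j\le1/q$ and $\frac74j\le2^{17}d^{10}m^{12}q$. Together with (11), this gives (2).

For (3), choose $q=\lceil2\delta^{-1}\ln d\rceil$. Choose an even $m=O((d/\delta)\ln(d/\delta))$ with $\kappa\le\delta/2$. The coefficient of $K$ in (2) is then at most $\delta$. The coefficient of $\ln r$ is
$$O\big((d/\delta)^{22}\ln^{13}(d/\delta)\big)=O\big((d/\delta)^{23}\big).\qquad∎$$

### B.2 Bounds for Sign Atoms

*Proof of Theorem 2.* (a) Let $u$ be a vector with entries $u_j=\rho_je^{i\alpha_j}$, where $0\le\rho_j\le1$. For $t$ uniform on $[0,2\pi]$, define the real vector $s(t)$ by $s(t)_j=\rho_j\operatorname{sign}\cos(t-\alpha_j)$. Direct integration gives
$$u=\frac\pi2\,\mathbb E\big[e^{it}s(t)\big].$$
Apply this independently to each factor in a complex decomposition of $\mathcal T$, and take real parts. We obtain $\|\mathcal T\|_{\rm M}\le(\pi/2)^K\|\mathcal T\|_{{\rm M},\mathbb C}$. Theorem 1 for $\ell_\infty$ norms completes the proof.

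(b) Part (a) gives $\limsup M_K^{1/K}\le(\pi/2)e^\delta$ for every $\delta$. For the lower bound we use the example of Żukowski (1993). Let $n\ge2$, put $t_j=\pi j/n$ for $0\le j<n$, and set
$$\mathcal T_{j_1,\dots,j_K}=\cos(t_{j_1}+\cdots+t_{j_K}).$$
Every unfolding has rank at most two, $\|\mathcal T\|_\infty=1$, and the mean of the squared entries is $1/2$.

The mean of the entrywise product of $\mathcal T$ with a rank-one sign tensor has modulus at most $\gamma_n^K$, where
$$\gamma_n=\max_{s\in\{-1,1\}^n}\Big|\frac1n\sum_js_je^{it_j}\Big|=\max_t\frac1n\sum_j|\cos(t_j-t)|\ \longrightarrow\ \frac2\pi\qquad(n\to\infty).$$
Thus $\|\mathcal T\|_{\rm M}\ge\frac12\gamma_n^{-K}$, and so $M_K\ge\frac12(\pi/2)^K$.

To bound the real CP rank, consider the polynomial $\zeta\mapsto\big((\cos t_j+\zeta\sin t_j)_j\big)^{\otimes K}$, which has degree $K$. Its value at $\zeta=i$ has real part $\mathcal T$. Interpolating at $K+1$ real points expresses $\mathcal T$ as a sum of $K+1$ real rank-one tensors.

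(c) Let $\mathcal E$ be the $d$-mode tensor of size $d\times\cdots\times d$ whose entries are the signs of permutations, and zero at repeated indices. For $K$ divisible by $d$, let $\mathcal T$ be the product of $K/d$ copies of $\mathcal E$ on disjoint modes.

The unfolding of $\mathcal E$ at $A$ has rank $\binom d{|A|}$, so $\mathcal T$ has unfolding rank at most $2^K$. Its multilinear rank is $d$, and $\|\mathcal T\|_\infty=1$.

By Hadamard's inequality, the pairing of $\mathcal E$ with a product of vectors with entries in the unit disc has modulus at most $d^{d/2}$. Pairing $\mathcal T$ with itself therefore gives
$$\|\mathcal T\|_{{\rm M},\mathbb C}\ge\big(d!/d^{d/2}\big)^{K/d}\ge(\sqrt d/e)^K .$$
Comparing with (3) at $r=2^K$ proves the claim. ∎

### B.3 Excess Risk Bounds

*Proof of Theorem 3.* Let $(\mathcal W,\mathcal V)\in\mathsf L$. By Theorem 1, each tensor has complex M-norm at most $\lambda/2$. Taking real parts and using atoms with $\alpha'=0$ or $\alpha=0$, we see that $(\mathcal W,0)$ and $(0,\mathcal V)$ belong to $\mathsf W_{\lambda/2}$. Hence $\mathsf L\subseteq\mathsf W_\lambda$.

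Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002) give
$$\mathbb E\,R(\widehat{\mathcal W},\widehat{\mathcal V})-\inf_{\mathsf W_\lambda}R\le\frac{2\Lambda\lambda}N\,\mathbb E\sup_{(\mathcal W,\mathcal V)\in\mathsf W_1}\sum_s\epsilon_s(\mathcal W,\mathcal V)_{i_s}\le\frac{2\Lambda\lambda}N\,\mathbb E(G_1+G_2).$$
Here $G_1$ is the supremum of $|\sum_s\epsilon_s(u_1\otimes\cdots\otimes u_K)_{i_s}|$ over factors with entries in the unit disc, with the sum restricted to observations of the first tensor. We define $G_2$ likewise for the second tensor. By phase invariance, the modulus can be replaced by the real part.

The unit disc has a $1/(2K)$-net with at most $(5K)^2$ points. Round the entries of a maximizing product to this net, one factor at a time. Each of the $K$ roundings changes the sum by at most $G_1/(2K)$. Hence $G_1$ is at most twice the largest real part over at most $(5K)^{2Kn}$ products.

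Given the observed positions, each of these real parts is sub-Gaussian with variance parameter at most $N$. The maximal inequality gives
$$\mathbb EG_1\le2\sqrt{2N\cdot2Kn\ln(5K)}=4\sqrt{NKn\ln(5K)},$$
and the same bound holds for $G_2$. The excess risk is therefore at most $16\Lambda\lambda\sqrt{Kn\ln(5K)/N}$. Substituting the value of $\lambda$ completes the proof. ∎
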